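# CLIP-UCB: Second-Order Lower and Upper Bounds on Regret for Bandits with Unbounded Stochastic Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits in which each observation is replaced by an arbitrary value with a known probability $\varepsilon\in(0,\frac12)$. Agrawal, Mathieu, Basu and Maillard (2023) identified a divergence $k(\Delta)$ that governs the leading term of the regret. We determine the worst-case number of pulls of an arm **up to an additive constant**. In their model, it is $(\log T-3\log\log T)/k(\Delta)+O(1)$ for every gap with $k(\Delta)>0$. A new algorithm, CLIP-UCB, attains this value, and no algorithm with a uniform logarithmic guarantee does better. If the corruption may react to the past, the coefficient $3$ becomes $3-\rho(\Delta)/2$, for an explicit $\rho(\Delta)\in(0,1)$. We attain this coefficient at every such gap and show that it is optimal at almost every one. We also show that the earlier algorithm CRIMED can incur polynomial regret.

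## 1 Introduction

A bandit algorithm pays for two things when it discards an arm. It must collect evidence against the arm, and it must learn which test collects that evidence fastest. The second cost is invisible in the leading term of the regret. We compute it for corrupted observations, and find that it depends on whether the corruption can react to the data.

There are $K\ge2$ arms with reward laws $\mathcal N(\theta_a,1)$. The horizon $T\ge3$ and the level $\varepsilon\in(0,\frac12)$ are known. In round $t$ the algorithm pulls an arm $A_t$, and an independent coin is tossed. With probability $1-\varepsilon$ the reward is observed. Otherwise the observation is drawn from an arbitrary law $H_{A_t,t}$.

The corruption is *oblivious* if the laws $H_{a,t}$ are fixed in advance. They may still vary with $t$. This is the model of Agrawal et al. (2023). It is *adaptive* if $H_{a,t}$ may depend on everything that happened before round $t$.

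**Regret.** Let $\theta^*=\max_a\theta_a$ and $\Delta_a=\theta^*-\theta_a$, and let $N_a=N_a(T)$ count the pulls of arm $a$. The regret is $\mathbb E R_T=\sum_a\Delta_a\mathbb EN_a$.

**Notation.** We write $\varphi,\Phi$ for the standard Gaussian density and distribution function, and $\varphi_d=\varphi(\cdot-d)$. Let $\mathcal B(\theta)$ be the set of all laws $(1-\varepsilon)\mathcal N(\theta,1)+\varepsilon H$. Put
$$
k(d)=\min_{Q\in\mathcal B(d),\,P\in\mathcal B(0)}\mathrm{KL}(Q,P),\qquad \Delta_{\min}=2\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).
$$
Thus $k(d)$ is the quantity $\mathrm{kl}^\varepsilon_{\mathcal G}(0,d)$ of Agrawal et al. An arm is *separated* if $\Delta_a>\Delta_{\min}$, and then $\gamma_a=(\Delta_a-\Delta_{\min})\wedge1$. Throughout,
$$
\Lambda=\log T,\qquad b=\log T-3\log\log T,\qquad \bar L=\log\frac{1-\varepsilon}{\varepsilon}.
$$
The letters $c,C$ denote positive constants depending only on $\varepsilon$. Constants in $O(\cdot)$ may also depend on the instance, the algorithm and auxiliary choices, but never on $T$ or the corruption.

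### 1.1 Contributions

We address two questions.

- *What is the optimal regret beyond its leading term?*
- *Does adaptive corruption cost more than oblivious corruption?*

Our results are as follows.

1. *Regret up to a constant.* Under oblivious corruption, CLIP-UCB satisfies $\mathbb EN_a\le b/k(\Delta_a)+O(1)$ for every separated arm, whatever the other gaps are. This is optimal in the class of Definition 1 (Theorems 1(a) and 2(a)). The main theorem of Agrawal et al. states the same leading term with a positive remainder of order $\log T/\sqrt{\log\log\log T}$, and requires all suboptimal arms to be separated.

2. *The price of adaptivity.* Protection against adaptive corruption costs $(\rho(\Delta_a)/2+o(1))\log\log T/k(\Delta_a)$ further pulls (Theorems 1(b) and 2(b)).

3. *A test with no learning cost.* Clipping a likelihood ratio discards the shape of a tail. We use that shape to tune the test on the same data, and lose only a constant factor in the error probability (Theorem 3).

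4. *A correction.* The regret bound stated for CRIMED does not hold (Proposition 1). Our proofs do not rely on it.

### 1.2 Related work

**Bandits with corruption.** Altschuler et al. (2019) studied best-arm identification under contamination, and Basu et al. (2022) obtained logarithmic regret. The closest work is Agrawal et al. (2023). We take from it the model, the quantities $k$ and $\Delta_{\min}$, and the use of Huber's pair in a bandit lower bound. Jin and Zhou (2026) attain the uncorrupted constant of Lai and Robbins (1985) when the total corruption is $o(\log T)$. Their bound is linear in the total corruption, so it does not cover a constant corruption rate.

**Refined regret bounds.** Without corruption, Ramdas (2026) characterises when the optimal leading term is attainable. Honda and Takemura (2015) and Garivier et al. (2019) show that the second-order term has order $-\log\log T$. Definition 1 and the change of measure in Theorem 1(a) are modelled on the latter paper. Analysing an index policy through the smallest index of the best arm goes back at least to Audibert and Bubeck (2009).

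**Robust sequential testing.** Clipped likelihood ratios are due to Huber (1965). Wang and Ramdas (2023) and Saha and Ramdas (2024) construct robust supermartingales. Saha and Ramdas (2026) obtain first-order optimal plug-in tests on finite alphabets. Brandão et al. (2013) show that adaptivity does not change the Stein exponent between convex sets. Canonne et al. (2023) separate oblivious from adaptive contamination in high-dimensional testing, for a stronger adversary than ours.

**The cost of learning.** Without corruption, a one-sided test with log-threshold $b$ pays an extra $\frac12\log b$ for an unknown alternative (Pollak, 1978). Our adaptive statistic uses the plug-in method of Robbins and Siegmund (1974). Variance ratios similar to $\rho$ occur in plug-in coding (Grünwald and de Rooij, 2005). The almost-everywhere form of Theorem 1(b) is in the spirit of Rissanen (1984).

## 2 Lower bounds and curvature in corrupted neighbourhoods

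### 2.1 Problem-dependent lower bounds

Two arms whose means differ by at most $\Delta_{\min}$ can produce identically distributed observations. We therefore ask for guarantees only on separated arms.

**Definition 1 (Uniformly logarithmic algorithm).** An algorithm is *uniformly logarithmic* against a class of corruptions if there is a constant $A$ such that
$$\mathbb EN_a(T)\le A\log T/\gamma_a^2$$
for all $T\ge3$, all $\theta\in\mathbb R^K$, all separated arms $a$, and all corruptions in the class.

Pinsker's inequality gives $k(\Delta_a)\ge2\big(2(1-\varepsilon)\Phi(\Delta_a/2)-1\big)^2\ge c\gamma_a^2$. The definition thus covers every algorithm that stays within a fixed factor of $\log T/k(\Delta_a)$.

**Theorem 1 (Lower bounds).** For each $\theta$ there is a corruption $\mathbf H^\theta$, constant in time and independent of $T$ and of the algorithm, under which the following hold.

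(a) If the algorithm is uniformly logarithmic against oblivious corruption, every separated arm satisfies
$$\mathbb EN_a(T)\ge\frac{\log T-3\log\log T}{k(\Delta_a)}-O(1).$$

(b) Suppose that it is uniformly logarithmic against adaptive corruption, and fix the means of all arms other than $a$. For Lebesgue-almost every $\Delta_a>\Delta_{\min}$,
$$\limsup_{T\to\infty}\frac{k(\Delta_a)\,\mathbb EN_a(T)-\log T}{\log\log T}\ge-3+\frac{\rho(\Delta_a)}2,$$
where $\rho\in(0,1)$ is defined in (2) below.

The proof is in Appendix B. In part (b) the actual corruption is constant in time. The extra pulls are forced by the possibility that it is adaptive.

### 2.2 Huber's pair and its curvature

For $d>\Delta_{\min}$, let $L=L(d)>0$ be such that
$$p_d=(1-\varepsilon)\max(\varphi,e^{-L}\varphi_d),\qquad q_d=(1-\varepsilon)\max(\varphi_d,e^{-L}\varphi)$$
are probability densities. Their log-ratio is
$$\ell_d(z)=\log\frac{q_d(z)}{p_d(z)}=(-L)\vee\big(d(z-d/2)\big)\wedge L .$$
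Set $\alpha=\alpha(d)=d/2-L/d$ and $\lambda=\lambda(d)=\varphi(\alpha)/\Phi(\alpha)$. Then $\ell_d=-L$ on $(-\infty,\alpha]$ and $\ell_d=L$ on $[d-\alpha,\infty)$. The smallest mean of $\ell_{d'}$ over $\mathcal B(d)$ is
$$g(d,d')=(1-\varepsilon)\int\ell_{d'}\varphi_d-\varepsilon L(d').\tag{1}$$

The next lemma is essentially contained in Huber (1965) and Agrawal et al. (2023).

**Lemma 1 (Huber's pair).** $L(d)$ exists, is unique, and is smooth in $d$, with $L<\bar L$ and $L'=\lambda$. Moreover,
$$(1-\varepsilon)\int e^{\ell_d}\varphi+\varepsilon e^{L}=1,\qquad k(d)=\mathrm{KL}(q_d,p_d)=g(d,d),$$
and $k(d)\to(1-2\varepsilon)\bar L$ as $d\to\infty$.

Define
$$
\begin{aligned}
I(d)&=(1-\varepsilon)\Big[\lambda\varphi(d-\alpha)+\int_{-\infty}^{d-\alpha}t^2\varphi(t)\,dt\Big],\\
J(d)&=(1-\varepsilon)\Big[\lambda\varphi(d-\alpha)+\lambda\varphi(\alpha)+\int_{\alpha}^{d-\alpha}t^2\varphi(t)\,dt\Big],\qquad \rho=J/I .
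\end{aligned}\tag{2}
$$
Here $I$ is the Fisher information of the family $(q_d)$, and $J$ is the part of it that survives clipping.

**Lemma 2 (Curvature).** The function $g$ is smooth, and $0<J<I$. For every $\Delta>\Delta_{\min}$ and $\zeta>0$, all $d,d'$ sufficiently close to $\Delta$ satisfy
$$g(d,d')\ge k(d)-\tfrac12\big(J(\Delta)+\zeta\big)(d-d')^2,\tag{3}$$
$$\mathrm{KL}(q_d,p_{d'})\le k(d)+\tfrac12\big(I(\Delta)-J(\Delta)+\zeta\big)(d-d')^2.\tag{4}$$

### 2.3 Estimating the gap

Both adaptive bounds use the same estimator. A *window* is a pair $(W,h)$ with the following properties.

- $W\subset(\Delta_{\min},\infty)$ is a compact interval with rational endpoints.
- $h$ is a compactly supported step function with rational values and breakpoints.
- $F(d)=(1-\varepsilon)\int h\varphi_d$ has a positive derivative on $W$.

There are countably many windows. Given data $Z_1,Z_2,\dots$, let $\hat d_n$ be the point of $W$ at which $F$ is closest to $\frac1n\sum_{i\le n}h(Z_i)$. Set $\hat d_0=\min W$.

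**Lemma 3 (Local estimation).** Let $\Delta>\Delta_{\min}$ and $\zeta>0$. There are $h$, $z_0>\alpha(\Delta)$ and $C_0$ such that, for every sufficiently short rational interval $W\ni\Delta$, the pair $(W,h)$ is a window with the following property.

Let the $Z_i$ be adaptively corrupted draws from $\mathcal N(d,1)$, where $d\in W$. Let $B_n$ count the corrupted $i\le n$ with $Z_i>z_0$. Then every integrable random integer $N\ge0$ satisfies
$$\mathbb E\sum_{n<N}(\hat d_n-d)^2\le\Big(\frac1{I(\Delta)}+\zeta\Big)\log(1+\mathbb EN)+C_0|W|\,\mathbb EB_N+C_0.\tag{5}$$
If $B_n=0$ almost surely, then also $\mathbb E(\hat d_n-d)^2\le C_0/n$.

Lemmas 1–3 are proved in Appendix A.

## 3 CLIP-UCB: Algorithm and analysis

### 3.1 Algorithm design: An index policy with clipped likelihood ratios

Let $s=\lceil\sqrt{\Lambda/(2\bar L)}\,\rceil$ and $m=s^2$. The points $x\in\frac1m\mathbb Z$ are called *levels*. Let $X_1,X_2,\dots$ be the observations of one arm. We measure the evidence that its mean lies below $x$ by a statistic $S_n(x)$, defined for $n\ge m$. There are two versions.

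**Oblivious statistic.** Put $u_0=\bar L/\Delta_{\min}$. For a candidate mean $v\in\frac1s\mathbb Z$, let $u=\lfloor v\rfloor-u_0$ and
$$r(v)=\frac{\Phi(u-1-v)}{\Phi(u-v)},\qquad \psi_v(y)=\mathbf 1\{y\le u-1\}-r(v)\mathbf 1\{y\le u\}.$$
Thus $|\psi_v|\le1$ and $\int\psi_v\varphi_v=0$. Let $S_n(x)$ be the maximum, over $v$ with $x-v>\Delta_{\min}$, of
$$S_n(v,x)=\sum_{i\le n}\ell_{x-v}(x-X_i)-\frac1s\Big|\sum_{i\le m}\psi_v(X_i)\Big|-(x-v)^3.\tag{6}$$

**Adaptive statistic.** Fix an enumeration $(W_j,h_j)_{j\ge1}$ of the windows. Let $\hat d^{\,j}_n$ be the estimator of window $j$, computed from $Z_i=x-X_i$. For $|x|\le\Lambda$, set
$$S_n(x)=\max_{j\ge1}\Big[\sum_{i\le n}\ell_{\hat d^{\,j}_{i-1}}(Z_i)-j-(\max W_j)^3\Big].\tag{7}$$
For $|x|>\Lambda$, set $S_n(x)=-\infty$.

**Index.** With $\inf\emptyset=\infty$, the index of the arm is $U(n)=U^{\rm S}(n)\wedge U^{\rm Q}(n)$, where
$$U^{\rm S}(n)=\inf\{x\in\tfrac1m\mathbb Z:\ S_n(x)\ge b\},$$
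$$U^{\rm Q}(n)=\inf\Big\{x\in\mathbb R:\ \frac1n\sum_{i\le n}\mathbf 1\{X_i\le x-\tfrac{\Delta_{\min}}2\}\ge\frac12+\sqrt{\frac\Lambda n}\Big\}.$$
The quantile index $U^{\rm Q}$ handles gaps close to $\Delta_{\min}$.

> **Algorithm 1: CLIP-UCB**
>
> **Input:** $T$, $\varepsilon$, $K$, and one of the statistics (6), (7).
>
> 1. Pull the arms cyclically until each has been pulled $m$ times, or the horizon is reached.
> 2. In each remaining round, pull an arm $a$ maximising $U_a(n_a)$, where $n_a$ is its current number of pulls.

### 3.2 Theoretical results: Regret upper bounds and concentration of the index

**Theorem 2 (Regret upper bounds).**

(a) With statistic (6), CLIP-UCB is uniformly logarithmic against oblivious corruption. For every such corruption, every $T\ge3$ and every separated arm,
$$\mathbb EN_a(T)\le\frac{\log T-3\log\log T}{k(\Delta_a)}+C(\varepsilon,\Delta_a),$$
where the last constant depends only on $\varepsilon$ and $\Delta_a$.

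(b) With statistic (7), CLIP-UCB is uniformly logarithmic against adaptive corruption. For every instance and every separated arm, uniformly over such corruptions,
$$\mathbb EN_a(T)\le\frac{\log T-\big(3-\rho(\Delta_a)/2-o(1)\big)\log\log T}{k(\Delta_a)}.$$

Theorem 1 uses one corruption for all arms, so we may sum the bounds.

**Corollary 1 (Optimality up to a constant).** Suppose that all suboptimal arms are separated. The worst-case regret of CLIP-UCB with statistic (6), over oblivious corruptions, is
$$(\log T-3\log\log T)\sum_{a:\Delta_a>0}\frac{\Delta_a}{k(\Delta_a)}+O(1).$$
No uniformly logarithmic algorithm improves on this by more than $O(1)$.

Theorem 2 rests on the next two results. In both, statistic (6) is paired with oblivious corruption, and statistic (7) with adaptive corruption.

For the analysis, we prolong each arm's observations by fictitious pulls after round $T$, keeping the corruption law of round $T$. Given the past, each $X_i$ then has a law in $\mathcal B(\theta)$, where $\theta$ is the mean of the arm.

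**Theorem 3 (Concentration of the index).** For an arm with mean $\theta$ and every $\gamma\in[0,1]$,
$$\mathbb P\Big(\min_{m\le n\le T}U(n)\le\theta-\gamma\Big)\le\frac{C}{T(\gamma+1/\Lambda)^3}.$$

**Lemma 4 (Rejection time).** Let $a$ be separated, let $x$ be the largest level not exceeding $\theta^*$, and let $\tau=\inf\{n\ge m:S_n(x)\ge b\}$ for arm $a$.

(a) For statistic (6), $\mathbb E\tau\le b/k(\Delta_a)+C(\varepsilon,\Delta_a)$ whenever $T\ge T_0(\varepsilon,\Delta_a)$.

(b) For statistic (7), $k(\Delta_a)\mathbb E\tau\le b+(\rho(\Delta_a)/2+o(1))\log\Lambda$, uniformly over the corruption.

The proofs are in Appendix C.

**Challenges in the regret analysis.** To lose only $O(1)$ pulls, the candidates $v$ must have spacing of order $\Lambda^{-1/2}$. A plain union bound over them would add $\frac12\log\Lambda$ to the threshold.

The penalty in (6) avoids this. The function $\psi_v$ is supported where the log-likelihood ratio is constant. Tilting by the likelihood ratio therefore does not change the tail shape that $\psi_v$ checks, and effectively only boundedly many candidates contribute to the error. An adversary can inflate the penalty by placing outliers in that tail, but each such outlier adds more evidence than it adds penalty.

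**Remark 1 (The number 3).** Suppose that $\gamma_a^2$ in Definition 1 is replaced by $\gamma_a^p$, with $p\ge2$. The proofs then hold with $b=\Lambda-(p+1)\log\Lambda$, on replacing the exponent $5$ in Appendix C.1 by $p+3$. So the number $3$ reflects the uniform guarantee being required. The difference $\rho/2$ between the two models does not depend on $p$.

## 4 Illustration: CRIMED under distant outliers

We consider CRIMED as stated in the September 2023 version of Agrawal et al. It first pulls each arm $N_{\min}$ times, where $N_{\min}\to\infty$ and $N_{\min}=o(\log T)$. It then pulls an arm minimising
$$n_a\,k(\mathrm{Med}_*-\mathrm{Med}_a+\Delta_{\min})+\log n_a .$$
Here $\mathrm{Med}_a$ is the empirical median of arm $a$, and $\mathrm{Med}_*=\max_a\mathrm{Med}_a$.

**Proposition 1 (Polynomial regret).** For every $\varepsilon\in(0,\frac12)$ and every two-armed instance with $\theta_1-\theta_2>\Delta_{\min}$, there is a fixed corruption under which CRIMED has $\mathbb EN_2(T)\ge\sqrt T$ for all large $T$.

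The proof is in Appendix D. In the earlier analysis, the events $G_n(a)$ contribute $T^2\exp(-N_{\min}\delta^2/s_\varepsilon^2)$, in that paper's notation. With its parameters this is $T^{2-o(1)}$, and not $O((\log T)^{0.99})$ as claimed. Theorem 2 shows that the leading constant proposed there is nevertheless attainable.

## 5 Discussion and open questions

Under oblivious corruption, not knowing the gap costs only a bounded number of pulls in the worst case. Under adaptive corruption, it costs the fraction $\rho$ of the classical $\frac12\log\log T$ units of information.

Our additive constants are not optimised and may be very large, particularly for small $\varepsilon$. We have not addressed running time. The adaptive result is less precise than the oblivious one: its remainder is $o(\log\log T)$, and its lower bound holds along a subsequence of horizons at almost every gap. Sharpening it remains open, as do second-order bounds for unknown horizons and non-Gaussian rewards under corruption.

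## Appendix A. Proofs for Sections 2.2 and 2.3

### A.1 Proof of Lemma 1

We have $q_d=p_d(d-\cdot)$, and both have mass
$$(1-\varepsilon)\big[\Phi(d-\alpha)+e^{-L}\Phi(\alpha)\big].\tag{8}$$
Since $\varphi(d-\alpha)=e^{-L}\varphi(\alpha)$, the bracket has partial derivative $-e^{-L}\Phi(\alpha)$ in $L$ and $e^{-L}\varphi(\alpha)$ in $d$. The mass exceeds $1$ at $L=0$, because $d>\Delta_{\min}$. It tends to $1-\varepsilon$ as $L\to\infty$. This gives existence and uniqueness. The implicit function theorem gives smoothness and $L'=\lambda$. Finally, $1<(1-\varepsilon)(1+e^{-L})$ gives $L<\bar L$.

The law $p_d\in\mathcal B(0)$ places its corruption where $\ell_d=L$. Hence
$$(1-\varepsilon)\int e^{\ell_d}\varphi+\varepsilon e^L=\int e^{\ell_d}p_d=1 .$$
In particular, $\mathbb E_Pe^{\ell_d}\le1$ for every $P\in\mathcal B(0)$.

The law $q_d\in\mathcal B(d)$ places its corruption where $\ell_d=-L$, so $\mathrm{KL}(q_d,p_d)=g(d,d)$. For $Q\in\mathcal B(d)$, $P\in\mathcal B(0)$ and any $d'>\Delta_{\min}$, the Donsker–Varadhan inequality gives
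$$\mathrm{KL}(Q,P)\ge\mathbb E_Q\ell_{d'}-\log\mathbb E_Pe^{\ell_{d'}}\ge g(d,d').$$
Therefore
$$k(d)=g(d,d)=\max_{d'}g(d,d').\tag{9}$$

As $d\to\infty$, both $\alpha$ and $d-\alpha$ tend to infinity. So $L\to\bar L$ by (8), and $g(d,d)\to(1-2\varepsilon)\bar L$ by (1). ∎

### A.2 Proof of Lemma 2

Write $\ell_d(z)=d\,[(z-\alpha)_+-(z-d+\alpha)_+]-L$. The integral $\int(z-u)_+\varphi_d(z)\,dz$ is smooth in $(u,d)$, so $g$ is smooth.

By (9), $\partial_2g(d,d)=0$ for all $d$. Differentiating this identity gives $\partial_{22}g=-\partial_{12}g$ on the diagonal. The derivative $\partial_d\ell_d(z)$ equals $-\lambda$, $z-d$ and $\lambda$ on the three pieces of $\ell_d$. Hence
$$\partial_{12}g(d,d)=(1-\varepsilon)\int\partial_d\ell_d(z)\,(z-d)\varphi_d(z)\,dz=J(d)>0.$$
Taylor's theorem gives (3).

Next, $\log p_{d'}(z)=\log((1-\varepsilon)\varphi(z))+\big(d'(z-d'/2)-L(d')\big)_+$. The last term vanishes unless $z>d'-\alpha(d')$. For $d,d'$ near $\Delta$, this point exceeds $\alpha(d)$, and $q_d=(1-\varepsilon)\varphi_d$ beyond it. Thus
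$$\mathrm{KL}(q_d,p_{d'})=k(d)+R(d,d)-R(d,d'),$$
where
$$R(d,d')=(1-\varepsilon)\int\big(d'(z-d'/2)-L(d')\big)_+\varphi_d(z)\,dz .$$
The function $R$ is smooth, and
$$\partial_2R(d,d')=(1-\varepsilon)\int_{d'-\alpha(d')}^\infty\big(z-d'-\lambda(d')\big)\varphi_d(z)\,dz .$$
On the diagonal this equals $(1-\varepsilon)(\varphi(\alpha)-\lambda\Phi(\alpha))=0$. Consequently, on the diagonal,
$$-\partial_{22}R=\partial_{12}R=(1-\varepsilon)\int_{-\alpha}^\infty(t-\lambda)t\,\varphi(t)\,dt=I-J .$$
The last integral also equals $\int_{-\alpha}^\infty(t-\lambda)^2\varphi>0$. So $J<I$, and Taylor's theorem gives (4). ∎

### A.3 Proof of Lemma 3

**Choice of $h$.** Put $\sigma^2(d)=(1-\varepsilon)\int h^2\varphi_d-F(d)^2$. First consider $h_*(z)=(z-\Delta+\lambda)\mathbf 1\{z>\alpha\}$, with $\alpha,\lambda$ evaluated at $\Delta$. Since (8) equals $1$,
$$F(\Delta)=(1-\varepsilon)[\varphi(\Delta-\alpha)+\lambda\Phi(\Delta-\alpha)]=\lambda .$$
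Also,
$$F'(\Delta)=(1-\varepsilon)\int_{\alpha-\Delta}^\infty(t+\lambda)t\,\varphi(t)\,dt=I(\Delta),$$
and $\sigma^2(\Delta)=F'(\Delta)+\lambda F(\Delta)-F(\Delta)^2=I(\Delta)$.

These three quantities are continuous in $h\in L^2(\varphi_\Delta)$. We can therefore choose a rational step function $h$, vanishing on $(-\infty,z_0]$ for some $z_0>\alpha$, with $F'(\Delta)>0$ and $\sigma^2(\Delta)/F'(\Delta)^2<1/I(\Delta)+\zeta/2$.

By continuity there is $f>0$ such that $F'\ge f$ and $\sigma^2/f^2\le1/I(\Delta)+\zeta/2$ on a neighbourhood of $\Delta$. Let $W$ lie in this neighbourhood. The constants below do not depend on $W$.

**Error decomposition.** Let $\xi_i=h(Z_i)\mathbf 1\{i\text{ is uncorrupted}\}$. Whatever the adversary does, the $\xi_i$ are bounded and i.i.d., with mean $F(d)$ and variance $\sigma^2(d)$. Put $M_n=\frac1n\sum_{i\le n}\xi_i-F(d)$ and $C_1=\|h\|_\infty/f$. Then
$$|\hat d_n-d|\le|M_n|/f+\min(|W|,\,C_1B_n/n).\tag{10}$$
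This proves the last claim of the lemma.

Let $t=1+\mathbb EN$. We have $\mathbb EM_n^4=O(n^{-2})$ and $\mathbb P(N>n)\le t/n$. By Cauchy–Schwarz,
$$\mathbb E\sum_{1\le n<N}M_n^2\le\sum_{n\le t}\frac{\sigma^2(d)}n+\sum_{n>t}O(n^{-1})\sqrt{t/n}\le\sigma^2(d)\log t+O(1).$$
Since $B_n\le B_N$ for $n<N$,
$$\sum_{1\le n<N}\min(|W|,C_1B_n/n)^2\le\int_0^\infty\min(|W|,C_1B_N/y)^2dy=2C_1|W|B_N .$$
Square (10) using $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$, with a sufficiently small fixed $\eta$. Summing gives (5). ∎

## Appendix B. Proof of Theorem 1: Lower bounds

### B.1 The corruption and the alternative instance

We define $\mathbf H^\theta$ through the laws of the observations.

- For a separated arm $a$, the variable $Z=\theta^*-X$ has density $q_{\Delta_a}$. The law of $X$ then lies in $\mathcal B(\theta_a)$.
- For any other arm $a'$, the density of $X$ is $(1-\varepsilon)\max(\varphi_{\theta_{a'}},\varphi_{\theta_{a'}-\Delta_{\min}})$. Its mass is $2(1-\varepsilon)\Phi(\Delta_{\min}/2)=1$, and it lies in $\mathcal B(\theta_{a'})\cap\mathcal B(\theta_{a'}-\Delta_{\min})$.

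Fix a separated arm $a$. For $\eta\in(0,1]$, form an alternative instance by raising its mean to $\theta^*+\eta$ and lowering the mean of every non-separated arm by $\Delta_{\min}$. All arms other than $a$ can keep their observation laws, and each now has gap at least $\Delta_{\min}+\eta$.

Let $\mathbb P'$ be the law of the observed history in this alternative, with any permitted corruption of arm $a$. Definition 1 gives
$$\mathbb E'[T-N_a]\le AK\Lambda/\eta^2.\tag{11}$$

Lemma 1 of Garivier et al. (2019) states that $\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathrm{kl}(\mathbb EY,\mathbb E'Y)$ for every $[0,1]$-valued $Y$. Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(y,y')\ge(1-y)\log\frac1{1-y'}-\log2$. Take $Y=N_a/T$ and $\eta=1/\Lambda$. Every law $\mathbb P$ with $\mathbb EN_a=O(\Lambda)$ then satisfies
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge b-O(1).\tag{12}$$

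If $Z=\theta^*-X$ has density $p_{d'}(\cdot+\eta)$, the law of $X$ lies in $\mathcal B(\theta^*+\eta)$. Also $|(\log p_{d'})'(z)|\le|z|+d'$ almost everywhere. Hence, locally uniformly in $d,d'$,
$$\mathrm{KL}(q_d,p_{d'}(\cdot+\eta))\le\mathrm{KL}(q_d,p_{d'})+O(\eta).\tag{13}$$

### B.2 Part (a)

Under $\mathbb P'$, give $Z$ the density $p_{\Delta_a}(\cdot+1/\Lambda)$. The chain rule, (12) and (13) yield
$$\big(k(\Delta_a)+O(1/\Lambda)\big)\mathbb EN_a\ge b-O(1).$$
Since $\mathbb EN_a=O(\Lambda)$, the claim follows. ∎

### B.3 Part (b)

Let $\mathbb P_d$ be the law of the history under $\mathbf H^\theta$ when $\Delta_a=d$. Only the observation law of arm $a$ depends on $d$.

Suppose that the claim fails. Then there are $\delta>0$, $T_0$ and a set $\mathcal D$ of positive measure such that
$$k(d)\,\mathbb E_dN_a\le b+(\rho(d)/2-\delta)\log\Lambda\qquad(d\in\mathcal D,\ T\ge T_0).\tag{14}$$
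Choose $\Delta>\Delta_{\min}$ such that each of its neighbourhoods meets $\mathcal D$ in positive measure. For a small $\zeta>0$, take a window from Lemma 3 with $\Delta$ in the interior of $W$. Take $W$ so short that (4) holds on it, and that $\alpha(d)<z_0$ and $\rho(d)\le\rho(\Delta)+\zeta$ for $d\in W$. Let $\Xi$ be uniform on $\mathcal D\cap W$.

**An adaptive alternative.** Under $\mathbb P'$, give $Z_{n+1}$ the conditional density $p_{\hat d_n}(\cdot+1/\Lambda)$. This is a permitted adaptive corruption, and it does not depend on $d$.

Under $\mathbb P_d$, corrupted values of $Z$ are at most $\alpha(d)$, so $B_n=0$. Also $\mathbb E_dN_a=O(\Lambda)$ uniformly on $W$. Write $I,J$ for their values at $\Delta$. The chain rule, (13), (4) and (5) give
$$
\begin{aligned}
\mathrm{KL}(\mathbb P_d,\mathbb P')&=\mathbb E_d\sum_{n<N_a}\mathrm{KL}\big(q_d,p_{\hat d_n}(\cdot+1/\Lambda)\big)\\
&\le k(d)\mathbb E_dN_a+\tfrac12(I-J+\zeta)(1/I+\zeta)\log\Lambda+O(1).
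\end{aligned}
$$
Since $(I-J)/I=1-\rho(\Delta)$, combining this with (14) gives, for $\zeta$ small enough,
$$\mathbb E\,\mathrm{KL}(\mathbb P_\Xi,\mathbb P')\le b+\tfrac{1-\delta}2\log\Lambda+O(1).\tag{15}$$

**The history reveals $\Xi$.** Let $\mathbb P''$ be the alternative with $\eta=1$ in which the observations of arm $a$ are exactly $\mathcal N(\theta^*+1,1)$. Put
$$\chi=\sup_{d\in W}\int\frac{q_d^2}{\varphi_{-1}}\in[1,\infty),\qquad n_0=\Big\lfloor\frac{\Lambda}{4\log(2\chi)}\Big\rfloor .$$
By (11) and Markov's inequality, $\mathbb P''(N_a<n_0)=O(\Lambda/T)$. This event depends on arm $a$ only through its first $n_0$ observations. So Cauchy–Schwarz gives, for large $T$,
$$\mathbb P_d(N_a<n_0)\le\big(\chi^{n_0}\mathbb P''(N_a<n_0)\big)^{1/2}\le T^{-1/4}.$$

Estimate $\Xi$ by $\hat d_{n_0}$ if $N_a\ge n_0$, and by $\Delta$ otherwise. By Lemma 3, the mean squared error is $O(1/\Lambda)$. The differential entropy of $\Xi$ is a finite constant, and the Gaussian maximises entropy for a given second moment. Hence the mutual information between $\Xi$ and the history satisfies
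$$\mathrm{MI}\ge\tfrac12\log\Lambda-O(1).$$

Let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P_\Xi$. Applying (12) to $\bar{\mathbb P}$ gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_\Xi,\mathbb P')=\mathrm{KL}(\bar{\mathbb P},\mathbb P')+\mathrm{MI}\ge b+\tfrac12\log\Lambda-O(1).$$
This contradicts (15). ∎

## Appendix C. Proofs for Section 3

We may assume that $T$ exceeds a threshold depending on $\varepsilon$, since smaller horizons are absorbed in the constants. Then
$$b\ge\Lambda/2,\qquad m\bar L\le b,\qquad c\Lambda\le m\le C\Lambda .$$
We use Ville's inequality: a nonnegative supermartingale with initial mean $\mu$ ever reaches $y$ with probability at most $\mu/y$.

### C.1 Proof of Theorem 3: Concentration of the index

**The quantile index.** Given the past, the event $X_i\le\theta-\Delta_{\min}/2$ has probability at most $\varepsilon+(1-\varepsilon)\Phi(-\Delta_{\min}/2)=\frac12$. The Azuma–Hoeffding inequality gives $\mathbb P(U^{\rm Q}(n)\le\theta)\le T^{-2}$. The sum over $n\le T$ is at most $1/T$, which is within the claimed bound.

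Call a level $x$ *rejected* if $S_n(x)\ge b$ for some $n\ge m$. Since $e^{-b}=\Lambda^3/T$, it remains to prove
$$\mathbb P(\text{some level }x\le\theta-\gamma\text{ is rejected})\le Ce^{-b}(1+\Lambda\gamma)^{-3}.\tag{16}$$

**A maximal inequality.** For $t=\theta-x\ge0$, the conditional mean of $e^{\ell_d(x-X_i)}$ is at most
$$\omega(d,t)=(1-\varepsilon)\int e^{\ell_d(z-t)}\varphi(z)\,dz+\varepsilon e^{L(d)}.$$
This is nonincreasing in $t$, and $\omega(d,0)=1$ by Lemma 1. For $t\in[0,1]$, using $L/d\le u_0$,
$$-\partial_t\omega=(1-\varepsilon)\,d\int_\alpha^{d-\alpha}e^{\ell_d(z)}\varphi(z+t)\,dz\ge 2(1-\varepsilon)Le^{-\bar L}\varphi(d/2+u_0+1).$$
Therefore
$$\varepsilon e^{L(d)}\le\omega(d,t)\le\exp\big(-cL(d)e^{-d^2}(t\wedge1)\big).\tag{17}$$

Put $w(t)=(1+\Lambda(t\wedge1))^{-5}$. Suppose that $d_i\in(\Delta_{\min},\bar d\,]$ and $\sum_{i\le n}\ell_{d_i}(x-X_i)\ge b$. Then $\sum_{i\le n}L(d_i)\ge b$. Using $e^{-y}\le C(1+y)^{-5}$, we get
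$$\prod_{i\le n}\omega(d_i,t)\le\exp\big(-ce^{-\bar d^2}b(t\wedge1)\big)\le Ce^{5\bar d^2}w(t).\tag{18}$$
For predictable $d_i$, the product $\prod_{i\le n}e^{\ell_{d_i}(x-X_i)}/\omega(d_i,t)$ is a supermartingale. So for every $y\ge0$,
$$\mathbb P\Big(\exists n:\sum_{i\le n}\ell_{d_i}(x-X_i)\ge b+y\Big)\le Ce^{-b-y+5\bar d^2}w(\theta-x).\tag{19}$$

We will show that, for both statistics,

(i) each level $x\in(\theta-1,\theta]$ is rejected with probability at most $Ce^{-b}w(\theta-x)$;

(ii) the probability that some level $x\le\theta-1$ is rejected is at most $Ce^{-b}\Lambda^{-3}$.

The levels have spacing of order $1/\Lambda$. Summing (i) over $x\le\theta-\gamma$ thus gives $Ce^{-b}(1+\Lambda\gamma)^{-4}$. Together with (ii), this proves (16).

**The adaptive statistic.** Apply (19) to window $j$, with $\bar d=\max W_j$ and $y=j+\bar d^3$. Since $5\bar d^2-\bar d^3$ is bounded above, summing over $j$ gives the bound in (i) for every level $x\le\theta$. At most $C\Lambda^2$ levels satisfy $|x|\le\Lambda$, and $w(1)\le\Lambda^{-5}$. This gives (ii).

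**The oblivious statistic: claim (ii).** Since $m=s^2$, the difference $d=x-v$ lies in $\frac1m\mathbb Z$. For $x\le\theta-1$, monotonicity of $\ell_d$ gives
$$S_n(v,x)\le\sum_{i\le n}\ell_d(\theta-1-X_i)-d^3 .$$
Inequality (19) holds at every real point below $\theta$. Applying it at $\theta-1$ bounds the probability in (ii) by
$$Ce^{-b}\Lambda^{-5}\sum_{0<d\in\mathbb Z/m}e^{5d^2-d^3}\le Ce^{-b}\Lambda^{-4}.$$

**The oblivious statistic: claim (i).** Fix $v$. Write $d=x-v$, $\omega=\omega(d,\theta-x)$ and
$$A_v=\sum_{i\le m}\mathbb E\psi_v(X_i).$$
The first $m$ observations are taken in deterministic rounds, so they are independent. This is the only point in the proof of Theorem 3 where obliviousness is needed.

If $\psi_v(X_i)\ne0$, then $x-X_i\ge d+u_0\ge d-\alpha(d)$, and hence $\ell_d(x-X_i)=L$. Use $e^z-1\le z+z^2$ for $|z|\le1$. For either sign $\sigma\in\{-1,1\}$,
$$
\mathbb E\,e^{\ell_d(x-X_i)+\sigma\psi_v(X_i)/s}\le\omega+e^L\Big(\frac{\sigma\,\mathbb E\psi_v(X_i)}s+\frac1m\Big)\le\omega\exp\Big[\frac{e^L}\omega\Big(\frac{\sigma\,\mathbb E\psi_v(X_i)}s+\frac1m\Big)\Big].
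$$
By (17), $1\le e^L/\omega\le1/\varepsilon$. Choose $\sigma$ with $\sigma A_v=-|A_v|$, and multiply over $i\le m$. Since $-|y|\le\sigma y$ for all $y$,
$$\mathbb E\big[e^{S_m(v,x)+d^3}\omega^{-m}\big]\le e^{1/\varepsilon}e^{-|A_v|/s}.$$
The process $e^{S_n(v,x)+d^3}\omega^{-n}$ is a supermartingale for $n\ge m$. Ville's inequality and (18) give
$$\mathbb P(\exists n\ge m:S_n(v,x)\ge b)\le Ce^{-b}w(\theta-x)\,e^{5d^2-d^3}e^{-|A_v|/s}.\tag{20}$$

We now sum over the admissible $v$ in one cell $[j,j+1)$, where $j\in\mathbb Z$. Put $y=\theta-j$. These $v$ satisfy $(y-2)_+<d\le y$.

On this cell, $u=j-u_0$ is fixed. Therefore $A_v=P_1-r(v)P_0$, where $P_0,P_1$ do not depend on $v$ and
$$P_0=\sum_{i\le m}\mathbb P(X_i\le u)\ge m(1-\varepsilon)\Phi(-u_0-y)\ge cme^{-y^2}.$$
We have $(\log\Phi)''<0$, and $u-v$ stays in $[-u_0-1,-u_0]$. It follows that $r'(v)\le-c$ on the cell. So $A_v/s$ increases by at least $cP_0/s^2\ge ce^{-y^2}$ from each candidate to the next. Summing two geometric series gives
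$$\sum_{v\in[j,j+1)}e^{-|A_v|/s}\le Ce^{y^2}.$$

The cell thus contributes at most $Ce^{-b}w(\theta-x)\exp\big(6y^2-(y-2)_+^3\big)$ to the sum of (20). The relevant values of $y$ are positive and spaced by one, so the sum over cells is at most $Ce^{-b}w(\theta-x)$. This proves (i). ∎

### C.2 Proof of Lemma 4: Rejection time

Write $\Delta=\Delta_a$ and $d_0=x-\theta_a\in(\Delta-1/m,\Delta]$. The variables $Z_i=x-X_i$ are corrupted draws from $\mathcal N(d_0,1)$.

In each part we follow one term of the maximum defining $S_n(x)$. Let $\tau'\ge\tau$ be the first $n\ge m$ at which this term reaches $b$. Put $N=\tau'\wedge n'$, for a fixed $n'\ge m$. The term is at most $m\bar L\le b$ at time $m$, and its increments are at most $\bar L$. Its value at time $N$ is therefore at most $b+\bar L$. We bound $\mathbb EN$ uniformly in $n'$, and conclude by monotone convergence.

**Part (a).** Choose a candidate $v$ with $|v-\theta_a|\le1/s$, and put $d=x-v$. Then $|d-d_0|\le1/s$. By Lemma 2, for $T\ge T_0(\varepsilon,\Delta)$,
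$$d>\Delta_{\min},\qquad 2L(d)\ge1/s,\qquad g(d_0,d)\ge k(\Delta)-C(\varepsilon,\Delta)/m\ge k(\Delta)/2 .$$

Let $B$ be the expected number of corrupted $i\le m$ with $X_i\le\lfloor v\rfloor-u_0$. Each such observation has $\ell_d(Z_i)=L(d)$, whereas (1) charges it $-L(d)$. Since $N\ge m$, optional stopping gives
$$\mathbb E\sum_{i\le N}\ell_d(Z_i)\ge g(d_0,d)\,\mathbb EN+2L(d)B .$$

The sum $\sum_{i\le m}\psi_v(X_i)$ has variance at most $m$. Its mean is at most $m\|\varphi_v-\varphi_{\theta_a}\|_1+B\le s+B$ in absolute value. So the tail penalty in (6) has expectation at most $2+B/s$. Hence
$$b+\bar L\ge g(d_0,d)\,\mathbb EN+(2L(d)-1/s)B-2-d^3 .$$
The coefficient of $B$ is nonnegative, and $b/m\le C$. Therefore $\mathbb EN\le b/k(\Delta)+C(\varepsilon,\Delta)$.

**Part (b).** Fix $\zeta>0$, and write $I,J$ for their values at $\Delta$. Take $h,z_0,C_0$ from Lemma 3, and put $\kappa=\frac12(\ell_\Delta(z_0)+L(\Delta))$. This is positive because $z_0>\alpha(\Delta)$.

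Choose $W$, with $\Delta$ in its interior, so short that Lemma 3 and (3) apply and
$$\ell_d(z_0)+L(d)\ge\kappa\quad(d\in W),\qquad\tfrac12(J+\zeta)C_0|W|\le\kappa .$$
The penalty of this window in (7) does not depend on $T$. For large $T$, we have $|x|\le\Lambda$ and $d_0\in W$.

A corrupted observation above $z_0$ contributes at least $\kappa$ more than (1) charges it. Optional stopping, (3) and (5) give
$$
\begin{aligned}
b+O(1)&\ge\mathbb E\sum_{n<N}g(d_0,\hat d_n)+\kappa\,\mathbb EB_N\\
&\ge k(d_0)\mathbb EN-\tfrac12(J+\zeta)\,\mathbb E\sum_{n<N}(\hat d_n-d_0)^2+\kappa\,\mathbb EB_N\\
&\ge k(d_0)\mathbb EN-\tfrac12(J+\zeta)(1/I+\zeta)\log(1+\mathbb EN)-O(1).
\end{aligned}
$$
This first shows that $\mathbb EN=O(\Lambda)$. Substitute that bound into the logarithm, and use $k(d_0)=k(\Delta)+O(1/\Lambda)$. We obtain
$$k(\Delta)\mathbb EN\le b+\tfrac12(J+\zeta)(1/I+\zeta)\log\Lambda+O(1).$$
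Since $\zeta$ is arbitrary, the claim follows. ∎

### C.3 Proof of Theorem 2: Regret upper bounds

Fix an optimal arm, and let $V$ be the minimum of its index over $m\le n\le T$. Put
$$\gamma=\gamma_a/2,\qquad c_1=(1-\varepsilon)\varphi(\Delta_{\min}/2+1),\qquad n_1=m\vee\lceil4\Lambda/(c_1\gamma)^2\rceil .$$

Given the past, an observation of arm $a$ is at most $\theta^*-\gamma-\Delta_{\min}/2$ with probability at least
$$(1-\varepsilon)\Phi(\Delta_{\min}/2+\gamma)\ge\tfrac12+c_1\gamma .$$
The Azuma–Hoeffding inequality gives $\mathbb P(U_a^{\rm Q}(n_1)>\theta^*-\gamma)\le T^{-2}$.

Let $G=\{V>\theta^*-\gamma,\ U_a^{\rm Q}(n_1)\le\theta^*-\gamma\}$. By Theorem 3,
$$T\,\mathbb P(G^c)\le1+C(\gamma+1/\Lambda)^{-3}\le C\min(\gamma^{-3},\,\Lambda\gamma^{-2}).\tag{21}$$

After initialisation, an arm whose index is below $V$ is never pulled again. Hence $N_a\le n_1$ on $G$, and
$$\mathbb EN_a\le n_1+T\,\mathbb P(G^c)\le C\Lambda/\gamma_a^2 .$$
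So both versions of the algorithm are uniformly logarithmic.

For the sharp bounds, let $\tau$ be as in Lemma 4. Then $U_a(\tau)\le\theta^*$, so $N_a\le\tau$ on $\{V>\theta^*\}$. Using (21) and Theorem 3 at $\gamma=0$,
$$
\mathbb EN_a\le\mathbb E\tau+n_1\mathbb P(V\le\theta^*)+T\,\mathbb P(G^c)\le\mathbb E\tau+\frac{C\Lambda^4}{T\gamma_a^2}+\frac C{\gamma_a^3}\le\mathbb E\tau+\frac{C}{\gamma_a^3}.
$$
Lemma 4 now gives both parts. In part (a), the horizons $T<T_0(\varepsilon,\Delta_a)$ are absorbed in the constant, since $N_a\le T$. ∎

## Appendix D. Proof of Proposition 1

By translation, assume that $\theta_2=0$. Let $\beta=\mathrm{kl}(\frac12,\varepsilon)=-\frac12\log(4\varepsilon(1-\varepsilon))$. Strict convexity of $\mathrm{kl}(\cdot,\varepsilon)$ gives
$$2\beta<\mathrm{kl}(1-\varepsilon,\varepsilon)=(1-2\varepsilon)\bar L .$$
By Lemma 1, there are $\kappa>2\beta$ and $M>1$ such that $k(d)\ge\kappa$ for all $d\ge M-1$.

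Corrupt arm 1 by the point mass at $-M$, and arm 2 by $\mathcal N(0,1)$. Let $n=2j+1$ be the smallest odd integer above $\Lambda/\kappa$. For large $T$, we have $n\ge N_{\min}$.

Let $E_1$ be the event that, for every $i\le n$, more than half of the first $i$ observations of arm 1 are corrupted. By the ballot theorem,
$$\mathbb P(E_1)\ge\frac1n\binom nj\varepsilon^{j+1}(1-\varepsilon)^j\ge\frac{\varepsilon e^{-\beta n}}{n^2}=T^{-\beta/\kappa-o(1)}.$$

Let $E_2$ be the event that the empirical median of arm 2 is at least $-1$ at every sample size from $N_{\min}$ onwards. This event is independent of $E_1$. Its probability tends to one, because the median converges to $0$ almost surely and $N_{\min}\to\infty$.

On $E_1\cap E_2$, suppose that arm 1 has been pulled $n$ times. Its median is $-M$, so its index is at least $n\kappa>\Lambda$. Arm 2 has the larger median, so its index is $\log n_2\le\Lambda$. Arm 1 is therefore never pulled again. Consequently,
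$$\mathbb EN_2(T)\ge(T-n)\,\mathbb P(E_1)\mathbb P(E_2)\ge T^{1-\beta/\kappa-o(1)}.$$
Since $\beta/\kappa<\frac12$, this exceeds $\sqrt T$ for all large $T$. ∎
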